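# Minimax semi-iterative methods for Drazin-inverse solutions and the storage they require

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how many vectors a semi-iterative method for the Drazin-inverse solution must store if its error is to be asymptotically equal to the minimax error. The index is arbitrary. The nonzero eigenvalues are known to lie in a finite union of disjoint Jordan regions with piecewise analytic boundaries and no cusps, contained in an open half-plane whose boundary passes through the origin. We show that $(\log\log m)^{1+o(1)}$ vectors at step $m$ always suffice. A fixed number suffices if and only if the exterior of the set has a meromorphic Schwarz function and all its components have rational harmonic measure. For a single region this means that the exterior mapping function is rational. If its degree is $d$, the least storage is $d+1$ or $d+2$, whatever the index. All results concern exact arithmetic.

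*Mathematics Subject Classification:* 15A09, 30C85, 30E10, 41A50, 65F10

## 1 Introduction

We are concerned with the system

$$Ax=b, \tag{1.1}$$

where the complex square matrix $A$ has index at most $a\ge0$ and its nonzero eigenvalues lie in a known compact set $\Omega$. The system need not be consistent. The vector sought is $A^{\mathrm D}b$, where $A^{\mathrm D}$ is the Drazin inverse. The value $a=0$ covers nonsingular systems.

The error of a semi-iterative method for (1.1) is governed by the size of its residual polynomials on $\Omega$. The general convergence theory is due to Eiermann, Marek, and Niethammer [EMN]. Real intervals were treated by Hanke and Hochbruck [HH] and by Climent, Neumann, and Sidi [CNS]. Sidi and Kanevsky [SK] treated ellipses. They observe that the best residual polynomials are the minimax ones, but that these do not in general come with an efficient recursion. They therefore solve a least-squares problem instead and obtain a 4-term recursion for every index.

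This leaves open whether any accuracy has to be given up for the sake of a short recursion. We answer this question asymptotically, for ellipses and for much more general sets.

For nonsingular systems, Richardson methods with well-distributed parameters have fixed storage and attain the optimal convergence factor; see Eiermann, Niethammer, and Varga [ENV] and Fischer and Reichel [FR]. This controls the error only up to a subexponential factor. Methods based on Faber polynomials come within a constant factor of the minimax error on regions such as polygons, but in general they use all previous iterates; see Eiermann [E]. They have short recursions when the exterior mapping function is rational; see Gutknecht [G] and Liesen [L]. Converse results are known for exact orthogonality, notably the theorem of Faber and Manteuffel [FM] and the results of Baratchart, Saff, and Stylianopoulos [BSS] on Bergman and Szegő polynomials.

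We allow every algorithm that makes one product with $A$ per step and otherwise forms linear combinations. For the sets described in the Summary, we attain the minimax error up to a factor $1+o(1)$ while storing barely more than $\log\log m$ vectors. We also determine exactly when bounded storage is enough. To our knowledge both results are new even for $a=0$.

Our analysis of the minimax error rests on the extremal problems of Widom [W]; see also [CSZ] for residual polynomials on real sets. Corners are handled by damping Faber polynomials near the vertices, an idea of Miña-Díaz, Rubin, and Wennman [MRW]. Passing to the limit in a recursion in order to identify a conformal map is the method of [BSS].

Section 2 defines storage and states the results. Section 3 determines the minimax error, and Sect. 4 constructs the methods with slowly growing storage. Sections 5 and 6 characterize the sets that admit bounded storage. Section 7 gives an explicit algorithm for a single region, and Sect. 8 contains examples.

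## 2 Background and main results

Let $\Pi_m$ be the space of polynomials of degree at most $m$, and put

$$\Pi_m^0=\{p\in\Pi_m:\ p(\lambda)=1+O(\lambda^{a+1})\text{ as }\lambda\to0\}.$$

With $r_0=b-Ax_0$, the iterates and residual polynomials are

$$x_m=x_0+q_{m-1}(A)r_0,\qquad p_m=1-\lambda q_{m-1}\in\Pi_m^0 .$$

Split $x_0=\hat x_0+\tilde x_0$ along the range and the null space of $A^a$. By [CNS, Theorem 4.1],

$$x_m-A^{\mathrm D}b-\tilde x_0=p_m(A)(\hat x_0-A^{\mathrm D}b).$$

Writing $\|\cdot\|$ for the maximum norm on $\Omega$, we define the *minimax error* by

$$E_m=\min\{\|p\|:\ p\in\Pi_m^0\}.$$

**Standing assumptions.** The integer $a$ is fixed. The set $\Omega$ is a union of $\ell$ disjoint closed Jordan regions and, as in [SK], lies in an open half-plane whose boundary passes through $0$. Each boundary curve $\Gamma_i$ consists of finitely many regular arcs that are analytic up to and including their endpoints. These arcs meet at angles different from $0$ and $2\pi$.

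Let $\Gamma=\bigcup\Gamma_i$, and let $G$ be the complement of $\Omega$ in the Riemann sphere. Let $g$ be the Green function of $G$ with pole at $\infty$, and put $\kappa=e^{-g(0)}$. Let $\omega$ be the harmonic measure of $G$ at $\infty$, and put $\omega_i=\omega(\Gamma_i)$. A *Schwarz function* for $G$ is a meromorphic function on $G$ that extends continuously to $\Gamma$ and equals $\bar\lambda$ there.

**Definition.** A *scheme* is a sequence of linear spaces of polynomials such that

$$V_0=\mathbb C,\qquad V_{j+1}\subset V_j+\mathbb C\,\lambda v_j\quad\text{for some }v_j\in V_j .$$

A *method* consists of polynomials $p_m\in\Pi_m^0$ and a scheme with $q_j\in V_j$ for all $j$. Its *storage* at step $j$ is $\dim V_j$. It is *asymptotically minimax* if $\|p_m\|/E_m\to1$.

The stored vectors thus span $\{v(A)r_0:v\in V_j\}$. One step multiplies a combination of them by $A$ and then forms new combinations. The scalars are arbitrary and may change from step to step. We do not count $x_0$, the work vector for the product, or the cost of the scalars. The recursions of [SK] have storage 3.

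**Theorem 2.1** *Let $\alpha_j\to\infty$, however slowly. There is an asymptotically minimax method whose storage at step $j$ is at most $\alpha_j\log\log j$ for all large $j$. If all the $\Gamma_i$ are analytic curves, there is one whose storage is at most $\alpha_j$ for all large $j$.*

**Theorem 2.2** *The following are equivalent.*

1. *There is an asymptotically minimax method with bounded storage.*
2. *There is a $k$ such that, for every $\varepsilon>0$, some method with storage at most $k$ satisfies $\limsup\|p_m\|/E_m\le1+\varepsilon$.*
3. *$G$ has a Schwarz function, and $\omega_1,\dots,\omega_\ell$ are rational.*

Condition 3 involves neither the index nor the position of the origin. It parallels the Faber–Manteuffel condition, which asks that $\bar\lambda$ be a polynomial of low degree on the spectrum.

**Theorem 2.3** *Let $\ell=1$, and let $\Psi$ map $|w|>1$ conformally onto $G$ with $\Psi(\infty)=\infty$. Then*

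$$E_m\sim\frac{m^a}{a!}\,(\kappa^{-1}-\kappa)^a\,\kappa^m. \tag{2.1}$$

*The conditions of Theorem 2.2 hold if and only if $\Psi$ is rational. If $\Psi$ has degree $d$, the least storage of an asymptotically minimax method is $d+1$ or $d+2$.*

We shall need two operations on schemes. Here $\Pi_LV$ denotes the span of the products $\lambda^iv$ with $0\le i\le L$ and $v\in V$.

**Lemma 2.4** *Let $(V_n)$ be a scheme.*

(i) *The sequence $\Pi_0,\dots,\Pi_L,\Pi_LV_1,\Pi_LV_2,\dots$ is a scheme. Whenever $\dim V_n=1$, one may insert a step from $\Pi_LV_n$ to $\Pi_{L+1}V_n$ and continue with $L+1$.*

(ii) *If $p_m\in\Pi_m^0\cap V_m$ for all $m$, then the $p_m$ belong to a method with storage at most $1+\dim V_{j+1}$ at step $j$.*

*Proof.* We have $\Pi_LV_{n+1}\subset\Pi_LV_n+\mathbb C\lambda\cdot\lambda^Lv_n$. The inserted step likewise needs one product. This proves (i).

For (ii), put $Dp=(p-p(0))/\lambda$. Since $D(\lambda v)=v(0)+\lambda Dv$, the spaces $\mathbb C+DV_{j+1}$ form a scheme. They contain $q_j=-Dp_{j+1}$. □

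## 3 The minimax error

By scaling $\lambda$ we may assume that $\Omega$ has logarithmic capacity 1. The letters $c,C$ denote positive constants that do not depend on the degrees involved. The symbol $\asymp$ denotes equality up to such constants.

### 3.1 The limiting problem

Let $\Phi=\exp(g+\mathrm i\tilde g)$, where $\tilde g$ is a harmonic conjugate of $g$. Multivalued functions are always taken with a chosen branch near $0$, and we choose $\Phi(0)=1/\kappa$. The half-plane assumption gives

$$\sigma:=\frac{\Phi'(0)}{\Phi(0)}=-\int\frac{d\omega(z)}{z}\ne0 .$$

For a character $\chi$ of the fundamental group of $G$, let $H^\infty(\chi)$ be the space of bounded analytic functions on $G$ with single-valued modulus and character $\chi$. The characters form a compact group. Let $\chi_m$ be the character of $\Phi^{-m}$. It is trivial exactly when all the $m\omega_i$ are integers. A *Blaschke factor* is an analytic function of modulus $e^{-g(\cdot,z)}$, where $g(\cdot,z)$ is the Green function with pole $z\in G$.

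We use the following theorem of Widom [W, Sect. 5], which is conformally invariant. *Among the $F\in H^\infty(\chi)$ with $F(0)=1$ there is exactly one of least supremum norm. It is a constant times a product of at most $\ell-1$ Blaschke factors, and its norm is continuous in $\chi$.*

Division by the $a$th power of the Blaschke factor at $0$ shows that there is also a unique $F_\chi\in H^\infty(\chi)$ of least norm subject to $F_\chi=\lambda^a+O(\lambda^{a+1})$. It is a constant times a product of at most $a+\ell-1$ Blaschke factors. Its norm $M(\chi)$ is positive and continuous.

Moreover, $F_\chi(\infty)\ne0$. Indeed, the half-plane assumption provides a number $\alpha$ with $|1-\alpha\lambda|<1$ on $\Omega$. If $F_\chi$ vanished at $\infty$, then $(1-\alpha\lambda)F_\chi$ would be admissible and have smaller norm.

For $m\in\mathbb Z$ put

$$h_m=(\kappa\Phi)^mF_{\chi_m},\qquad e_m=\kappa^mM(\chi_m)\asymp\kappa^m .$$

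Then $h_m$ is single-valued and analytic in $G\setminus\{\infty\}$, it is continuous up to $\Gamma$, and

$$h_m=\lambda^a+O(\lambda^{a+1})\text{ at }0,\qquad |h_m|=e_m\text{ on }\Gamma,\qquad \lim_{\lambda\to\infty}\lambda^{-m}h_m\in\mathbb C\setminus\{0\}. \tag{3.1}$$

### 3.2 Polynomial approximation

For each $i$ there is a single-valued, zero-free analytic function $\Phi_i=\lambda+O(1)$ on $G\setminus\{\infty\}$ with the following properties. Its modulus is constant on each $\Gamma_j$, and its argument increases by $2\pi\delta_{ij}$ along $\Gamma_j$. To obtain it, set $\log|\Phi_i|=g+u_i$, where $u_i$ is a linear combination of the harmonic measures of the $\Gamma_j$ that adjusts the periods and vanishes at $\infty$. The function $\sum\omega_iu_i$ has no conjugate periods and is therefore zero.

Choose indices $i_1,i_2,\dots$ so that each $i$ occurs $n\omega_i+O(1)$ times among the first $n$. For example, always take an index whose count lags furthest behind. Put $\Phi_{s,t}=\prod_{s<n\le t}\Phi_{i_n}$. Then

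$$\log|\Phi_{s,t}|=(t-s)g+u_{s,t}, \tag{3.2}$$

where the $u_{s,t}$ lie in a bounded subset of the finite-dimensional span of the $u_i$.

**Lemma 3.1** *Write $N=t-s$. The following hold uniformly in $s$.*

(i) *There is a function $U=U_N$, analytic in $G$, with $U(\infty)=1$ and $|U|\le1+CN^{-1/2}$, that has this property. If $F$ is analytic in a neighborhood of $\overline G$, the polynomial part $P$ of $FU\Phi_{s,t}$ at $\infty$ satisfies*

$$|P/\Phi_{s,t}-FU|\le C_FN^{-1/2}\quad\text{on }\overline G. \tag{3.3}$$

(ii) *There are $\delta>0$ and monic polynomials $Q_{s,t}$ of degree $N$, with all zeros in the interior of $\Omega$, such that*

$$|Q_{s,t}/\Phi_{s,t}|\le1+CN^{-\delta}\quad\text{on }\overline G. \tag{3.4}$$

*Here $Q_{s,t}$ depends only on the function $\Phi_{s,t}$.*

*Proof.* We may assume that $N$ is large. For a vertex $\zeta$, let $\pi/\gamma$ be the angle of $G$ at $\zeta$. Let $\varphi$ map the exterior of the component containing $\zeta$ conformally onto $|w|>1$, with $\varphi(\infty)=\infty$. The behavior of conformal maps at corners [P, Theorem 3.9] and Koebe's theorem give, in $G$ near $\zeta$,

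$$|\varphi(z)-\varphi(\zeta)|\asymp|z-\zeta|^\gamma,\qquad |g(z)|\asymp\bigl|\log|\varphi(z)|\bigr|\asymp\operatorname{dist}(z,\Gamma)\,|z-\zeta|^{\gamma-1}. \tag{3.5}$$

Put $\rho(z)=\prod_\zeta|z-\zeta|$ and $\beta(z)=\prod_\zeta|z-\zeta|^{\gamma}$, where $\gamma$ depends on $\zeta$ and empty products equal 1. For small $\theta>0$, reflection in the analytic arcs continues $g$, $\varphi$ and the $\Phi_i$ into the collar

$$\{z\in\Omega:\operatorname{dist}(z,\Gamma)<\theta\rho(z)\}.$$

Relations (3.2) and (3.5) persist there, and $-g\asymp\beta\operatorname{dist}(\cdot,\Gamma)/\rho$.

(i) Let $\tau=N^{-1/2}$ and

$$U=\prod_\zeta\frac{\varphi-\varphi(\zeta)}{\varphi-(1-\tau)\varphi(\zeta)} .$$

On $\overline G$ each factor has modulus at most $2/(2-\tau)$, and this modulus is comparable to $\min(1,|z-\zeta|^\gamma/\tau)$.

In the collar each denominator has modulus at least $\tau/2$, provided $\theta$ is small. This is clear if $|\varphi-\varphi(\zeta)|\ge2\tau$. Otherwise (3.5) gives $1-|\varphi|\le C\theta\tau\le\tau/2$, and the bound follows again. Hence $U$ is analytic in the collar, each factor has modulus at most 3, and $|U|\le C\beta/\tau$.

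Decrease $\theta$ so that $F$ is analytic in the collar. Deform $\Gamma$ into a contour $\Gamma'$ that joins the vertices through the collar, is straight near each vertex, and satisfies $\operatorname{dist}(z,\Gamma)\asymp\rho(z)$. For $\lambda\in G$, Cauchy's formula gives

$$|P-FU\Phi_{s,t}|(\lambda)=\left|\frac1{2\pi}\int_{\Gamma'}\frac{FU\Phi_{s,t}}{z-\lambda}\,dz\right|\le\frac{C_F}{\tau}\int_{\Gamma'}e^{-cN\beta}\,\frac{\beta}{\rho}\,|dz|\le\frac{C_F}{N\tau}.$$

Since $|\Phi_{s,t}|\ge c$ on $\overline G$, this proves (3.3).

(ii) Take $F=1$, so that $P$ is monic. For each vertex put $r=(B/N)^{1/\gamma}$, where $B$ is a large constant. By (3.3) and the lower bound for $|U|$, every zero of $P$ in $\overline G$ lies in one of the discs $|z-\zeta|<r$.

We first show that each disc contains a bounded number of zeros. Choose $\zeta'\in G$ with $|\zeta'-\zeta|=r$ and $\operatorname{dist}(\zeta',\Omega)\asymp r$. Then $|P(\zeta')|\ge c\tau$. On $\Gamma$ we have $|P|\le C|z-\zeta'|^\gamma/\tau$, and the maximum principle extends this bound to $\Omega$. Together with (3.2) and (3.3) in $G$, this gives

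$$|P(z)|\le C\tau\quad\text{for }|z-\zeta|\le5r. \tag{3.6}$$

Jensen's formula about $\zeta'$ now bounds the number of zeros in $|z-\zeta|<r$ by a constant.

Move these zeros to $\zeta$, for every vertex, and call the result $Q$. Outside the discs $|z-\zeta|<2r$,

$$|Q|\le|P|\prod_\zeta\bigl(1+2r/|z-\zeta|\bigr)^C .$$

At points of $\Gamma$ where $|z-\zeta|^\gamma\ge N^{-3/4}$ for all $\zeta$, the product is $1+O(N^{-\delta})$ for some $\delta\in(0,\frac12]$. At the other points of $\Gamma$ outside these discs, $|Q|\le C|P|\le CN^{-1/4}$. Inside the discs, (3.6) and the maximum principle give $|Q|\le C\tau$.

Thus (3.4) holds on $\Gamma$, and hence on $\overline G$. Finally, move any zeros on $\Gamma$ into the interior by a sufficiently small amount. □

### 3.3 Asymptotics of $E_m$

**Lemma 3.2** *Let $Q\in\Pi_{m-a}$ satisfy $Q(0)=1$ and $\|\lambda^aQ\|\le2e_m$. Let $T$ be the Taylor polynomial of degree $a$ of $1/Q$ at $0$. Then $QT\in\Pi_m^0$ and, uniformly in $Q$,*

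$$\|QT\|=\frac{(|\sigma|m)^a}{a!}\,\|\lambda^aQ\|\,\bigl(1+O(1/m)\bigr).$$

*Proof.* The function $Q(\kappa\Phi)^{-m}$ is bounded by a constant in $G$ and equals 1 at $0$. Its reciprocal is therefore analytic and uniformly bounded on a fixed disc about $0$. Consequently $T=(-\sigma m\lambda)^a/a!+O(m^{a-1})$ coefficientwise. The claim follows because $0\notin\Omega$. □

Call a family of monic polynomials $\pi_n$ of degree $n$ *tame* if, for each $\eta>0$, all its members can be written as

$$\pi_n=\Phi_{0,n}\,f\,f^*.$$

Here $f$ and $f^*$ are analytic in $G$ and continuous on $\overline G$. The factor $f$ must come from a finite set, depending on $\eta$, of functions without zeros on $\overline G$. The factor $f^*$ must satisfy $f^*(\infty)=1$ and $|f^*|\le1+\eta$.

**Lemma 3.3** *Given a tame family and $\varepsilon>0$, there is an $L_0$ with the following property. For every member $\pi_n$ and every $L\ge L_0$, there is a $p\in\Pi_m^0\cap\pi_n\Pi_L$, where $m=n+L$, such that*

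$$\|p\|\le(1+\varepsilon)\frac{(|\sigma|m)^a}{a!}\,e_m .$$

*Proof.* Let $\eta>0$ be small. Put $H_m=h_m\Phi_{0,m}(0)/\Phi_{0,m}$ and $w_m=\exp(u_{0,m}-u_{0,m}(0))$. By (3.2), $H_m$ minimizes $\sup_\Gamma w_m|H|$ among the bounded analytic functions $H=\lambda^a+O(\lambda^{a+1})$ on $G$.

There are finitely many $m'$ such that every $w_m$ is within a factor $1+\eta$ of some $w_{m'}$. For the corresponding $H=H_{m'}$, comparison of the two minimum problems gives

$$\max_\Gamma|H\Phi_{0,m}|\le(1+\eta)^2e_m|\Phi_{0,m}(0)|. \tag{3.7}$$

The right side is comparable to 1, and so is $|\Phi_{0,m}|$ on $\Gamma$.

Only finitely many functions $H/(\lambda^af)$ occur. By Mergelyan's theorem for finitely connected sets, each is a uniform limit on $\overline G$ of rational functions that have their poles inside $\Omega$ and are $O(\lambda^{-a})$ at $\infty$. Apply Lemma 3.1(i) to sufficiently close approximants, with $s=n$ and $t=m$. For all large $L$, uniformly in $n$, we obtain $R\in\Pi_{L-a}$ with

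$$R\pi_n=\Phi_{0,m}\,f^*\,(\lambda^{-a}HU+\vartheta),\qquad|\vartheta|\le\eta\ \text{ on }\overline G.$$

We may assume $|U|\le1+\eta$. Harnack's inequality, applied to $\operatorname{Re}(1+\eta-f^*)$ and $\operatorname{Re}(1+\eta-U)$, gives $|f^*(0)|,|U(0)|\ge1-C\eta$. By (3.7), the polynomial $Q=R\pi_n/(R\pi_n)(0)$ satisfies $\|\lambda^aQ\|\le(1+C\eta)e_m$, with $C$ independent of $\eta$. Now apply Lemma 3.2. □

**Theorem 3.4** *We have $E_m\sim(|\sigma|m)^ae_m/a!$. Suppose further that $m\to\infty$ along a sequence on which $\chi_m\to\chi$, and that $p_m\in\Pi_m^0$ satisfy $\|p_m\|/E_m\to1$. Then, uniformly near $0$,*

$$a!\,(-\sigma m)^{-a}(\kappa\Phi)^{-m}p_m\to F_\chi . \tag{3.8}$$

*Proof.* Lemma 3.3, applied to the single polynomial $\pi_0=1$, gives the upper bound for $E_m$. Hence the left side of (3.8), which lies in $H^\infty(\chi_m)$, has norm at most $M(\chi)+o(1)$. Since $p_m\in\Pi_m^0$, its Taylor coefficients of order at most $a$ tend to those of $\lambda^a$.

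By normality, every subsequence has a limit that is admissible in the problem defining $F_\chi$ and has norm at most $M(\chi)$. This limit must be $F_\chi$, and so the norms tend to $M(\chi)$. Taking the $p_m$ to be minimax polynomials, and using compactness of the character group, gives the lower bound for $E_m$. □

## 4 Construction of methods with slowly growing storage

We generate a tame sequence with few vectors and then apply Lemma 3.3 with $L$ increasing slowly.

*Proof of Theorem 2.1.* With $\delta$ as in (3.4), put

$$N_0=1,\qquad N_{j+1}=N_j\bigl(\lfloor N_j^{\delta/2}\rfloor+1\bigr).$$

Divide $[0,\infty)$ into consecutive *runs* of lengths $N_1,N_2,\dots$. For $0\le j\le J$, divide the $J$th run into *blocks of level $j$*, each of length $N_j$. Any two blocks are nested or have disjoint interiors.

The maximal blocks contained in $[0,n]$ tile that interval. Define $\pi_n$ as the product of the $Q_{s,t}$ over these tiles $[s,t]$.

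*The sequence is tame.* At most $N_{j+1}/N_j$ tiles have level $j$, and

$$\sum_j\frac{N_{j+1}}{N_j}N_j^{-\delta}\le2\sum_jN_j^{-\delta/2}<\infty .$$

Let $f^*$ be the product of the $Q_{s,t}/\Phi_{s,t}$ over the tiles of level at least $j_0$. By (3.4), $|f^*|\le1+\eta$ for all $n$ if $j_0$ is large. The product $f$ over the remaining tiles has no zeros on $\overline G$, and there are only finitely many possibilities for it.

*The sequence needs little storage.* Let $[s,t]$ be any block. For $s\le n<t$, the tiling of $[0,n]$ extends that of $[0,s]$. Thus $\pi_n/\pi_s$ is a monic polynomial of degree $n-s$. Expanding $Q_{s,t}$ in these polynomials gives

$$\pi_sQ_{s,t}=\lambda\pi_{t-1}+\sum_{i=s}^{t-1}c_i^{s,t}\pi_i . \tag{4.1}$$

Let $V_n$ be spanned by $\pi_n$ and by the partial sums $\sum_{i=s}^{n-1}c_i^{s,t}\pi_i$ of the blocks with $s<n<t$.

The partial sums needed in $V_{n+1}$ already lie in $V_n$. Also $\pi_{n+1}=\pi_sQ_{s,n+1}$, where $[s,n+1]$ is the largest block ending at $n+1$. By (4.1), $\pi_{n+1}\in V_n+\mathbb C\lambda\pi_n$. Hence $(V_n)$ is a scheme.

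In the $J$th run we have $\dim V_n\le J+1$, and at its endpoints $\dim V_n=1$. Since $N_{j+1}\ge N_j^{1+\delta/2}$ and $n\ge N_{J-1}$ for $J\ge2$, we have $J=O(\log\log n)$.

*The method.* Choose $L_1=a$ and $L_{J+1}-L_J\in\{0,1\}$ with $L_J\to\infty$. By Lemma 2.4(i), there is a scheme that holds $\Pi_{L_J}V_n$ at step $m=n+L_J$ whenever $n$ lies in the $J$th run. By Lemma 3.3 and Theorem 3.4, these spaces contain $p_m\in\Pi_m^0$ with $\|p_m\|/E_m\to1$. At the finitely many early steps any admissible choice will do, and one exists because $\pi_n(0)\neq0$.

Lemma 2.4(ii) gives a method with storage at most $(L_J+1)(J+1)+1$. This proves the first assertion if $L_J$ grows slowly enough.

*Analytic boundaries.* Continue $g$ across $\Gamma$. For small $\theta>0$, the level set $g=-\theta$ has one analytic component inside each $\Gamma_i$. Parametrize it by $z_i(x)$, $x\in\mathbb R/\mathbb Z$, in proportion to $\tilde g$. Outside these curves,

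$$g(\lambda)=\sum_i\omega_i\int_0^1\log|\lambda-z_i(x)|\,dx .$$

Set $\pi_0=1$. When $i_n$ is the $j$th occurrence of the index $i$, set $\pi_n=(\lambda-z_i(j\sqrt2))\pi_{n-1}$.

The nonconstant Fourier coefficients of $\log|\lambda-z_i(\cdot)|$ decay exponentially, uniformly for $g(\lambda)\ge-\theta/2$. Also $|\sum_{j\le n}e^{2\pi\mathrm i\,lj\sqrt2}|\le C|l|$ for integers $l\ne0$. Hence $\log|\pi_n/\Phi_{0,n}|$ is uniformly bounded in a neighborhood of $\overline G$.

By Montel's theorem the sequence is tame. It is generated by the one-dimensional spaces $\mathbb C\pi_n$, so $L$ may be increased at any step. The storage is then at most $L+2$, and $L$ may grow as slowly as we please. □

## 5 Necessary conditions for bounded storage

**Lemma 5.1** *If a method has $\dim V_s\le k$, then for all $r,T\ge0$,*

$$\dim\operatorname{span}\{\lambda^iq_{s+j}:\ 0\le i\le r,\ 0\le j\le T\}\le T+(r+1)k .$$

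*Proof.* Let $I=\operatorname{span}\{v_s,\dots,v_{s+T-1}\}$ and $W=V_s+\lambda I$. Then $W$ contains $V_s,\dots,V_{s+T}$, and hence $I$. Moreover, $\dim W\le k+\dim I\le k+T$.

Write $W=I+Z$ with $\dim Z\le k$. Then $\lambda W\subset W+\lambda Z$, and therefore $\Pi_rW\subset W+\lambda Z+\dots+\lambda^rZ$. □

**Lemma 5.2** *Suppose that condition 2 of Theorem 2.2 holds with the number $k$. Put $\Delta_j=h_j-h_{j+1}$. Then for all $r,T\ge0$,*

$$\dim\operatorname{span}\{\lambda^i\Delta_j:\ 0\le i\le r,\ 0\le j<T\}\le T+(r+1)(k-1). \tag{5.1}$$

*Proof.* Take a sequence of methods with storage at most $k$ and with $\varepsilon\to0$. In each, choose a step $m$ from which onward the ratio to the minimax error is at most $1+2\varepsilon$. The powers of $\chi_1$ return arbitrarily close to the trivial character. We may therefore arrange that $m\to\infty$ and that $\chi_m$ tends to the trivial character.

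Put $\Lambda_m=a!(-\sigma m)^{-a}(\kappa\Phi)^{-m}$. By (3.8), $\Lambda_mp_{m+j}\to h_j$ near $0$ for each fixed $j\ge0$.

Let $\mathcal I$ be a set of pairs $(i,j)$ for which the $\lambda^i\Delta_j$ form a basis of the span in (5.1). We claim that the polynomials

$$\lambda^i(1-p_m)\quad(0\le i\le r),\qquad\lambda^i(p_{m+j}-p_{m+j+1})\quad((i,j)\in\mathcal I) \tag{5.2}$$

are eventually linearly independent. Otherwise, take relations among them with coefficient vectors of norm 1, and pass to a convergent subsequence.

On $\Omega$ the first group tends to $\lambda^i$ and the second tends to zero. Hence the coefficients of the first group tend to zero. Now multiply by $\Lambda_m$ and restrict to an open set near $0$ where $|\kappa\Phi|>1$. There $\Lambda_m(1-p_m)$ stays bounded. In the limit we obtain a nontrivial relation among the basis functions, which is impossible.

After division by $\lambda$, the polynomials (5.2) lie in the space of Lemma 5.1 with $s=m-1$. Thus $r+1+|\mathcal I|\le T+(r+1)k$. □

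Let $X$ be the Schottky double of $G$, the compact Riemann surface obtained by gluing $G$ to its mirror image along $\Gamma$. The function $\lambda$ extends meromorphically to $X$ if and only if $G$ has a Schwarz function $S$. Its value at the mirror image of $z$ is then $\overline{S(z)}$; compare Gustafsson [Gu].

By (3.1) and reflection, every $h_j$ is meromorphic on $X$. Its poles in the mirror half are the mirror images of its zeros in $G$.

*Proof of Theorem 2.2, $1\Rightarrow2\Rightarrow3$.* The first implication is trivial, so assume condition 2.

By (3.1), $\Delta_j$ has a pole of exact order $j+1$ at $\infty$. The $\Delta_j$ are therefore linearly independent. For $r=1$ and $T>2k-2$, (5.1) yields a relation

$$\lambda\sum c_j\Delta_j=\sum c_j'\Delta_j$$

with both sums nonzero. Thus $\lambda$ is meromorphic on $X$, and $G$ has a Schwarz function.

For the harmonic measures, consider the increasing spaces

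$$Z_T=\operatorname{span}\{h_0,\dots,h_T,\ \lambda h_0,\dots,\lambda h_{T-1}\}.$$

By (5.1), $\dim Z_T\le T+2k$. Each of $h_T$ and $\lambda h_{T-1}$ has a higher pole at $\infty$ than any element of $Z_{T-1}$. So the dimension increases at every step, and from some $T_0$ onward it increases by exactly 1. It follows that

$$h_T\in Z_{T-1}+\mathbb C\lambda h_{T-1}\qquad(T>T_0).$$

By induction, every $h_T$ with $T\ge0$ is a combination of $h_0,\dots,h_{T_0}$ with coefficients that are polynomials in $\lambda$. The poles of all these functions therefore lie in one finite subset of $X$. By reflection, the zeros of all the $F_{\chi_T}$ lie in one finite subset of $G$.

Each $F_{\chi_T}$ has at most $a+\ell-1$ zeros. Hence two of them, with $T\ne T'$, have the same zeros and multiplicities. Being constant multiples of the same Blaschke product, they have the same character. Thus $(T-T')\omega_i$ is an integer for every $i$. □

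## 6 Construction of methods with bounded storage

*Proof of Theorem 2.2, $3\Rightarrow1$.* Now $\lambda$ is meromorphic on $X$. Its differential does not vanish on $\Gamma$, since $G$ has no angle of $2\pi$ or more. Hence the $\Gamma_i$ are analytic curves.

Let $P$ be a common denominator of the $\omega_i$, and put $t=(\kappa\Phi)^P$. This function is meromorphic on $X$, and its only pole is at $\infty$, of order $P$. The field of meromorphic functions on $X$ therefore has dimension $P$ over $\mathbb C(t)$.

The functions $h_0,\dots,h_{P-1}$ form a basis, because their orders at $\infty$ are distinct modulo $P$. Also $h_{m+P}=th_m$. Expand $\lambda h_0,\dots,\lambda h_{P-1}$ in this basis, clear denominators, and multiply by powers of $t$. This gives, for all $m\in\mathbb Z$,

$$\lambda\sum_{l=0}^{K}d_l\,h_{m-lP}=\sum_{i=0}^{K'}c_{m,i}\,h_{m+1-i},\qquad d_0=1, \tag{6.1}$$

with $K$ and $K'$ independent of $m$. Comparison of the orders at $\infty$ shows that no higher $h_j$ occurs on the right and that $c_{m,0}\ne0$.

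Let $Q_m$ be the polynomial part of $h_m/\lambda^a$ at $\infty$. It has degree $m-a$ for $m\ge a$ and vanishes for $m<a$. Taking polynomial parts commutes with multiplication by $\lambda$ up to an additive constant. So the $Q_m$ satisfy (6.1) up to an additive constant. For a sufficiently large fixed $K''$, the spaces

$$V_n=\operatorname{span}\{1,Q_{n+a},Q_{n+a-1},\dots,Q_{n+a-K''}\}$$

therefore form a scheme.

The functions $h_0,\dots,h_{P-1}$ and $t$ continue analytically across $\Gamma$, with $|t|<\kappa^P$ just inside. Cauchy's formula on a contour slightly inside $\Gamma$ gives

$$Q_m-h_m/\lambda^a=O\bigl((\theta\kappa)^m\bigr)\quad\text{on }\overline G$$

for some $\theta<1$. Thus $Q_m(0)\to1$ and $\|\lambda^aQ_m\|\sim e_m$.

For large $m$, apply Lemma 3.2 to $Q_m/Q_m(0)$. For the remaining $m$, take $p_m=1$. We obtain $p_m\in\Pi_m^0\cap\Pi_aV_{m-a}$ for $m\ge a$, and $\|p_m\|\sim E_m$ by Theorem 3.4. Lemma 2.4 turns these polynomials into a method with bounded storage. □

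## 7 An explicit algorithm for a single region

*Proof of Theorem 2.3.* We may take $\Psi=\Phi^{-1}$, so that $\Psi(1/\kappa)=0$. There is only one character, and

$$F_\chi=\bigl(B/B'(0)\bigr)^a,\qquad B=\frac{\kappa\Phi-1}{\Phi-\kappa},\qquad B'(0)=\frac{\sigma}{\kappa^{-1}-\kappa}.$$

Theorem 3.4 now gives (2.1). The double $X$ is the sphere with coordinate $w=\Phi$, so condition 3 says that $\Psi$ is rational.

Suppose that $\Psi=\xi/\beta$ in lowest terms, with $\xi(w)=\sum_{i=0}^d\xi_iw^i$ and $\beta(w)=\sum_{i=0}^{d-1}\beta_iw^i$.

*Lower bound.* Here $\Delta_j=(\kappa w)^j\Delta_0$. The dimension in (5.1) is thus that of the span of the polynomials $\xi^i\beta^{r-i}w^j$.

Since $\xi$ and $\beta$ are coprime, $\xi\Pi_{T-1}+\beta\Pi_{T-1}=\Pi_{T+d-1}$ for $T\ge d$. By induction on $r$, the dimension is $T+rd$. So $rd\le(r+1)(k-1)$ for every $r$, which gives $k\ge d+1$.

*Upper bound.* As in [SK], we expand $\lambda^{-a-1}$ in a series of polynomials. We choose the polynomials so that the remainder has asymptotically constant modulus on $\Gamma$. Put

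$$Y(w)=\left(\frac{w-1/\kappa}{\Psi(w)}\right)^{a+1}\left(1-\frac{\kappa}{w}\right)^{-a}.$$

This function is analytic and zero-free in a neighborhood of $|w|\ge1$, including $\infty$. Let $\phi_n$ be the polynomial part of $Y(\Phi)\Phi^n$. Since $\Gamma$ is analytic, Cauchy's formula gives $\phi_n=Y(\Phi)\Phi^n+O(\theta^n)$ on $\Gamma$ with $\theta<1$. It also gives

$$\frac{Y(w)\Psi'(w)}{\Psi(w)-\lambda}=\sum_{n\ge0}\phi_n(\lambda)\,w^{-n-1}. \tag{7.1}$$

Insert (7.1) into Cauchy's formula for $\lambda^{-a-1}$, taken over a level curve with $1<|w|<1/\kappa$. We find $\lambda^{-a-1}=\sum_{n\ge0}\delta_n\phi_n$ on $\Omega$, where $\delta_n$ is the $n$th Laurent coefficient of

$$\Psi^{-a-1}/Y=(1-\kappa/w)^a(w-1/\kappa)^{-a-1}.$$

Explicitly,

$$\delta_n=(-\kappa)^{a+1}\kappa^n\sum_{j=0}^a\binom aj\binom{n+j+a}{a}(-\kappa^2)^j\ \sim\ (-\kappa)^{a+1}(1-\kappa^2)^a\,\frac{n^a}{a!}\,\kappa^n. \tag{7.2}$$

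Define $p_m=1-\lambda^{a+1}\sum_{n<m-a}\delta_n\phi_n\in\Pi_m^0$. Uniformly for $\lambda=\Psi(w)$ with $|w|=1$,

$$p_m=\lambda^{a+1}\sum_{n\ge m-a}\delta_n\phi_n=\delta_{m-a}\,\frac{\Psi(w)^{a+1}Y(w)\,w^{m-a}}{1-\kappa w}\,\bigl(1+O(1/m)\bigr). \tag{7.3}$$

The fraction has constant modulus $\kappa^{-a-1}$. By (7.2) and (2.1), $\|p_m\|\sim E_m$.

Finally, the identity $\xi(\Phi)=\lambda\beta(\Phi)$ gives

$$\sum_{i=0}^d\xi_i\phi_{n+i}=\lambda\sum_{i=0}^{d-1}\beta_i\phi_{n+i}+c_n,\qquad c_n=\sum_{i=0}^d\xi_i\phi_{n+i}(0),$$

where $\phi_n=0$ for $n<0$. The method is therefore carried out by the algorithm below. It stores $u$, the current iterate, and $d$ of the vectors $y_n=\phi_n(A)u$. □

**Algorithm 7.1.**

Step 1. Obtain the $\delta_n$ from (7.2). Obtain the $\phi_n(0)$, and hence the $c_n$, by expanding (7.1) at $w=\infty$ with $\lambda=0$.

Step 2. Compute $u=A^ar_0$. Set $x_a=x_0$, $y_0=Y(\infty)u$, and $y_n=0$ for $n<0$.

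Step 3. For $n=0,1,\dots$, with $j=n+1-d$, compute

$$x_{n+a+1}=x_{n+a}+\delta_ny_n,\qquad \xi_d\,y_{n+1}=A\sum_{i=0}^{d-1}\beta_iy_{j+i}-\sum_{i=0}^{d-1}\xi_iy_{j+i}+c_ju .$$

## 8 Examples

**Ellipses.** For an ellipse with interior points and distinct foci, $d=2$. Algorithm 7.1 is then a 4-term recursion of the type in [SK], with an added multiple of the fixed vector $A^ar_0$. The Drazin–Chebyshev acceleration of [SK] is the same construction with $Y$ replaced by 1. Its coefficients are asymptotic to $Y(1/\kappa)\delta_n$, so the computation (7.3) shows that its ratio to $E_m$ tends to

$$\max_{|w|=1}\left|\frac{Y(1/\kappa)}{Y(w)}\right|.$$

This exceeds 1 because $Y$ is not constant. One more stored vector removes the loss.

**Polygons.** By Sect. 6, a Schwarz function forces $\Gamma$ to be analytic. On a polygon, therefore, there is for each $k$ an $\varepsilon_k>0$ such that every method with storage at most $k$ has $\limsup\|p_m\|/E_m\ge1+\varepsilon_k$. Theorem 2.1 attains the ratio 1 with $(\log\log m)^{1+o(1)}$ vectors. We do not know whether this order is necessary for any polygon.

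**Two components.** Two disjoint discs do not satisfy condition 3, since a Schwarz function would have to agree with two different Möbius transformations. However, Runge's theorem on $X$ lets us approximate the identity map of $G$ by conformal maps that fix $\infty$ and are meromorphic on $X$; compare [Gu]. Their images have Schwarz functions and the same harmonic measures as $G$. Starting from two congruent discs, we obtain disconnected sets on which bounded storage suffices. Starting from discs with irrational $\omega_1$, we obtain sets on which it fails solely because of that irrationality.
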